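\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\area}{\operatorname{area}}

\title{\bf The Degree of a Single Polynomial Certificate\\ for Joint Safety and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case degree needed to merge a strictly compatible pair of control Lyapunov and control barrier functions into one polynomial Lyapunov function that certifies the safe set exactly. For a fixed nondegenerate polynomial pair with a compact safe set, a fixed Lipschitz bound on the closed loop, and compatibility margin $\mu$, degree $O(\mu^{-1/2}\log(1/\mu))$ suffices. A three-dimensional polynomial system with a quadratic pair attains this order, including the logarithm. Giving up exactness does not remove the obstruction: for a planar cubic system, polynomials of degree $o(\mu^{-1/2})$ certify asymptotically no more area than the quadratic Lyapunov function alone. We also construct quintic systems with small integer coefficients and a quadratic pair for which exact certification needs degree doubly exponential in the dimension. These three families have no input, and each has an exact rational certificate of degree four. For exact certificates, a lower bound of order $\mu^{-1/2}$ also holds for a system with an unconstrained input.
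\end{abstract}

\section{Introduction}

A controller for a safety-critical system has to bring the state to an equilibrium without leaving a prescribed set. Control Lyapunov functions (CLFs) certify the first property \cite{artstein,sontag}, and control barrier functions (CBFs) certify the second \cite{ames}. A designer can work with a compatible pair of such functions, or look for a single control Lyapunov-barrier function (CLBF) \cite{romdlony,meng,mestres}.

Quartz, Fitzsimmons, and Liu \cite{source} showed that the two options are equivalent among $C^1$ functions. On a compact safe set, and under a local condition at the origin, a strictly compatible pair yields a single CLF that has the safe set as a sublevel set. Explicit constructions followed. Liu and Fitzsimmons \cite{patch} patch the pair with a bump function, and Wang and Krsti\'c \cite{wang} study compositions of the pair that diverge at the boundary. These results do not say whether a low-degree polynomial pair can be replaced by a low-degree polynomial, which is what a sum-of-squares search for a single certificate requires. Numerical examples in \cite{permissive} show that a barrier can certify a larger region than a Lyapunov sublevel set of the same degree.

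Degree bounds are better understood for stability alone. Peet and Papachristodoulou \cite{peet} gave an upper bound for exponentially stable systems, and Ahmadi and Parrilo \cite{ahmadiparrilo} showed that the dimension and degree of the vector field do not bound the degree of a Lyapunov function. Rational Lyapunov functions can have much lower degree than polynomial ones \cite{elkhadir}. Recently, Zhao, Zhao, and Gan \cite{zhao} proved a sharp lower bound that is exponential in the ratio of the Lipschitz constant to the decay rate. In these lower bounds, stability itself is hard to certify, so they give no information about systems that have a quadratic Lyapunov function.

In this paper, we isolate the cost of merging. All our examples have the unit ball as safe set, a global quadratic CLF, and a strictly compatible quadratic CBF. Write $\mu$ for the compatibility margin (Definition~\ref{def:margin}). For a fixed nondegenerate polynomial pair and a fixed closed-loop Lipschitz bound, we construct a polynomial CLBF of degree $O(\mu^{-1/2}\log(1/\mu))$ (Theorem~\ref{thm:upper}). We then give three families of polynomial systems without input. The first shows that this order is optimal (Theorem~\ref{thm:sharp}). The second shows that certifying any prescribed positive fraction of the safe set can need degree of order $\mu^{-1/2}$ (Theorem~\ref{thm:area}). The third has integer coefficients of absolute value at most four, and its polynomial CLBFs have degree doubly exponential in the dimension (Theorem~\ref{thm:double}). Proposition~\ref{prop:input} treats a system with an unconstrained input.

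To our knowledge, these are the first quantitative degree separations between a compatible pair and a single certificate. They apply to all polynomials, whether or not they are built from the given pair. They cannot come from the zero counting of \cite{zhao}, which also applies to rational functions, because our polynomial examples have rational CLBFs of degree four. We use Markov and Chebyshev inequalities instead, as Zhao and Gan \cite{putinar} do for the different problem of bounding the degree of Putinar certificates.

\section{Preliminaries}

We study systems
\begin{equation}\label{eq:sys}
\dot\xi=f(\xi)+g(\xi)u,\qquad f(0)=0,
\end{equation}
with locally Lipschitz $f,g$ and unconstrained input $u$. A system \emph{without input} has $g=0$. We write $F$ for a closed-loop vector field, $\phi(t,\xi)$ for its flow, and $\dot V=\nabla V\cdot F$. The safe set $\C=\{h\ge0\}$ is compact, with $\partial\C=\{h=0\}$ and $h(0)>0$.

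\begin{defn}[CLBF \cite{source}]\label{def:clbf}
A $C^1$ positive definite function $W$ on an open set $\D\supset\C$ is a CLBF if
\begin{enumerate}[1)]
\item $\inf_u\nabla W\cdot(f+gu)<0$ on $\D\setminus\{0\}$;
\item $\{\xi\in\D:W\le1\}=\C$ and $\{\xi\in\D:W=1\}=\partial\C$.
\end{enumerate}
A polynomial or rational function is called a CLBF if its restriction to some such $\D$ is one.
\end{defn}

The pair $(V,h)$ is \emph{strictly compatible} \cite{source} if $V$ is a CLF near $\C$ and, at each point of $\partial\C$, one input gives both $\dot V<0$ and $\dot h>0$. We quantify this as follows.

\begin{defn}[Compatibility margin]\label{def:margin}
The pair $(V,h)$ has \emph{margin $\mu>0$ with Lipschitz bound $L$} if some feedback gives a closed-loop field $F$ that is continuous near $\C$, is $L$-Lipschitz on $\C$, vanishes at $0$, and satisfies
\[
\dot V\le-\mu V\ \text{ on }\C,\qquad \dot h\ge\mu\ \text{ on }\partial\C .
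\]
\end{defn}

\begin{rem}
Under strict compatibility and the linearization hypothesis of \cite[Assumption 2]{source}, the feedback constructed in \cite[Proposition 1(a)]{source} has these properties for some $\mu$ and $L$.
\end{rem}

We also consider certificates that cover only part of the safe set.

\begin{defn}[Certified set]\label{def:cert}
Consider a system without input. Let $W$ be $C^1$ on an open set containing $\C$, with $W(0)=0$, and let $\Omega$ be the connected component of $\{W<1\}$ that contains $0$. We say that $W$ \emph{certifies} $\Omega$ if $\Omega\subseteq\C$, and $W\ge0$ and $\dot W\le0$ on $\Omega$.
\end{defn}

A certified set is open and forward invariant, and $W=1$ on its boundary. We ask only for non-strict decrease, which makes the lower bound stronger.

Throughout, $\ell=\log(1/\mu)$. The letters $c,K$ denote positive constants that may change from line to line. They never depend on $\mu$ or on the certificate. We write $\|\cdot\|_I$ for the supremum norm on $I$, $|I|$ for Lebesgue measure, and $T_m$ for the Chebyshev polynomial of degree $m$.

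\begin{lemma}[Polynomial inequalities]\label{lem:poly}
Let $p$, $P$, and $\tau$ be real univariate, multivariate, and trigonometric polynomials, respectively, of degree at most $N$.
\begin{enumerate}[(a)]
\item (Remez) If $E$ has positive measure in a compact interval $I$, then $\|p\|_I\le(4|I|/|E|)^N\|p\|_E$.
\item (Bernstein, Kellogg) We have $\|\tau'\|_\Real\le N\|\tau\|_\Real$. If $|P|\le1$ on the unit ball, then $|\nabla P(\xi)|\le\min\{N^2,N/\sqrt{1-|\xi|^2}\}$ there.
\item (Videnskii) If $I$ is an interval with $0<a\le|I|<\pi$, then $\|\tau'\|_I\le KN^2\|\tau\|_I$, where $K=K(a)$.
\item For $I$ as in (c) and all real $\theta$, $|\tau(\theta)|\le\sqrt2\exp\big(KN\sqrt{\operatorname{dist}(\theta,I)}\big)\|\tau\|_I$, where $K=K(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a)--(c) are classical; see \cite[Chapter 5]{borwein} and \cite{kellogg}. The second gradient bound in (b) is Bernstein's inequality on the chords through $\xi$. For (d), translate $I$ to $[-\omega,\omega]$. Then $\tau(\theta)^2+\tau(-\theta)^2$ is a polynomial of degree at most $2N$ in $\cos\theta$, bounded by $2\|\tau\|_I^2$ on $[\cos\omega,1]$. By Chebyshev's extremal property, it is at most $2\|\tau\|_I^2\,T_{2N}(1+2s/(1-\cos\omega))$ within distance $s$ of that interval. Now use $T_{2N}(1+t)\le e^{2N\sqrt{2t}}$.
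\end{proof}

\section{Main results}

We first construct a polynomial CLBF from a compatible pair. The lower bounds then share one mechanism. In time $O(\ell)$, trajectories move along an almost fixed ellipse to within $O(\mu)$ of $\partial\C$. The polynomial $1-W$ cannot decrease on the way, and it has to fall to zero across the remaining gap.

\subsection{Construction of a polynomial CLBF}

\begin{assumption}[Nondegenerate polynomial pair]\label{as:pair}
The functions $V$ and $h$ are polynomials, $V(0)=0$, $V(\xi)\ge c|\xi|^2$ on $\C$, and $\nabla h\ne0$ on $\partial\C$.
\end{assumption}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:pair} hold, and let $(V,h)$ have margin $\mu\le1/2$ with Lipschitz bound $L$. Then \eqref{eq:sys} has
\begin{enumerate}[(a)]
\item a polynomial CLBF of degree at most $K\mu^{-1/2}\log(1/\mu)$, where $K$ depends only on $V,h,L$;
\item a rational CLBF whose numerator and denominator have degree at most $\deg V+\deg h$.
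\end{enumerate}
\end{thm}

\begin{proof}
Rescale so that $V\le1/2$ and $h\le1$ on $\C$. This changes the margin by at most a fixed factor. Put $h_0=h(0)$. On $\C$, the function $\dot h$ is $K$-Lipschitz and $\operatorname{dist}(\xi,\partial\C)\le Kh(\xi)$. Hence there is $\Lambda\ge1/h_0$, depending only on $h$ and $L$, such that
\begin{equation}\label{eq:collar}
\dot h\ge\mu-\Lambda h\quad\text{on }\C.
\end{equation}

For (a), let $\eta=\mu/(2\Lambda)\le h_0/4$ and define
\[
R(s)=\frac{T_m\big(\frac{1+\eta-2s}{1-\eta}\big)}{T_m\big(\frac{1+\eta}{1-\eta}\big)},\qquad
\chi(s)=\Big(1-\frac{s}{h_0}\Big)^2R(s)^2,\qquad W=V+(1-V)\chi(h).
\]
We have $\chi\ge0$, $\chi(0)=1$, $\chi(h_0)=0$, and $\chi'<0$ on $(-\infty,\eta]$. The denominator of $R$ is at least $\frac12e^{2m\sqrt\eta}$, while $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$. Thus, on $[\eta,1]$,
\[
\chi(s)\le\delta,\qquad|\chi'(s)|\le\delta|s-h_0|,\qquad\text{where }\delta=Km^2e^{-4m\sqrt\eta}.
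\]
Taking $m=\lceil K_1\mu^{-1/2}\ell\rceil$ with $K_1$ large makes $\delta/\mu$ smaller than any prescribed constant. We have
\[
1-W=(1-V)(1-\chi(h)),\qquad \dot W=(1-\chi(h))\dot V+(1-V)\chi'(h)\dot h .
\]
Where $0\le h\le\eta$, inequality \eqref{eq:collar} gives $\dot h\ge\mu/2$, so $\dot W<0$. Where $h\ge\eta$, we use $|h-h_0||\dot h|\le K|\xi|^2\le KV$ to get $\dot W\le-\mu V/2+K\delta V\le-\mu V/4$.

By continuity, $0<V<1$ and $\dot W<0$ on $\D\setminus\{0\}$ for some open $\D\supset\C$. On $\D$, we have $W\ge V$ and $W(0)=0$, and $1-W$ has the sign of $h$. So $W$ is a CLBF of degree at most $\deg V+(2m+2)\deg h$.

For (b), let $\eta=\mu^2/\Lambda^2$ and
\[
W=\frac{V\,(h+\eta)}{V\,(h+\eta)+h}.
\]
Near $\C$, the denominator is positive, $W$ is positive definite, and $1-W$ has the sign of $h$. On $\C\setminus\{0\}$, the numerator of $\dot W$ is
\[
h(h+\eta)\dot V-\eta V\dot h\le-\mu V\,(h^2-\sqrt\eta\,h+\eta)<0
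\]
by \eqref{eq:collar}. Continuity again gives $\D$.
\end{proof}

\begin{rem}
Part (a) follows the patching idea of \cite{patch}, with a Chebyshev polynomial in place of a bump function. The function in (b) is an increasing function of $V\,(1+\eta/h)$, which belongs to the multiplicative family of \cite{wang}. We include it to show that the lower bounds below are specific to polynomials.
\end{rem}

\subsection{A matching lower bound}

We need two lemmas, which are proved in the Appendix. For the first, fix $k>1$ and consider, in the plane,
\begin{equation}\label{eq:planarpair}
V=x^2+ky^2,\qquad h=1-x^2-y^2 .
\end{equation}
Parametrize the ellipse $\{V=v\}$ by $(\sqrt v\cos\theta,\sqrt{v/k}\sin\theta)$. A polynomial of degree $d$ restricts to a trigonometric polynomial of degree at most $d$ in the angle $\theta$. For $1<v<k$, let
\[
\Gamma_v=\{V=v,\ h\ge0,\ y>0\}.
\]
This is an arc of angular length less than $\pi$, with both endpoints on the unit circle. Let $e_v$ be the endpoint with $x>0$, and let $\Sigma_a$ be the union of the $\Gamma_v$ with $1+a\le v\le k-a$. Since $(k-1)y^2=V-1+h$, a curve in the unit disc cannot cross $y=0$ while $V>1$.

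\begin{lemma}[Approach to the boundary]\label{lem:pass}
Given $k>1$, $a>0$, and $A\ge1$, there is $K_0$ such that the following holds for all small $\mu$, with $T=K_0\ell$. Let $(x,y):[0,T]\to\Sigma_a$ satisfy
\[
\dot x=k\beta hy-\nu x,\qquad\dot y=-\beta hx-\nu y,
\]
where $\beta(t)\ge1/A$ and $\nu(t)\in[\mu/A,A\mu]$ are continuous. Then at time $T$ we have $x>0$ and $h\le K_0\mu$, and the point lies within angle $K_0\mu$ of the endpoint $e_v$ of its arc.
\end{lemma}

The polynomial $1-W$ may be extremely small where Lemma~\ref{lem:pass} applies. The second lemma moves its maximum there, at a small cost in monotonicity.

\begin{lemma}[Localization]\label{lem:loc}
There is an absolute integer $J$ with the following property. Let $U$ be a polynomial of degree $d\ge1$ that is nonnegative on the unit ball, with $U(0)=1$. Let $Q$ be a positive semidefinite quadratic form with largest eigenvalue $2$. Let $P$ be the multiple of $U\,(Q^3(2-Q))^{Jd}$ whose maximum on the ball is $1$, and put $N=(8J+1)d\ge\deg P$. Then
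\begin{enumerate}[(a)]
\item $P=1$ at some point of the ball with $|Q-3/2|<1/8$;
\item if a vector $b$ satisfies $\nabla U\cdot b\ge0$ and $\nabla Q\cdot b=-2\mu Q$ at a point of the ball, then $\nabla P\cdot b\ge-\mu N$ there.
\end{enumerate}
\end{lemma}

Now let $\xi=(x,y,z)$, $V=x^2+y^2+2z^2$, and $h=1-|\xi|^2$. Consider a fixed quintic field with weak linear damping:
\begin{equation}\label{eq:3d}
\dot\xi=F_\mu(\xi):=F_0(\xi)-\mu\xi,\qquad
F_0=\big(2z^2((1+x)h-y^2),\ \ 2z^2xy,\ \ -zx(1+x)h\big).
\end{equation}
Direct calculation gives, with $H=yh$,
\begin{equation}\label{eq:3did}
\begin{gathered}
\dot V=-2\mu V,\qquad\dot h=-2z^2x(1+x)h+2\mu(1-h),\\
\dot H=-(2z^2x^2+\mu)H+2\mu y(1-h).
\end{gathered}
\end{equation}
So $(V,h)$ has margin $\mu$, with a Lipschitz bound independent of $\mu\le1/2$.

\begin{thm}\label{thm:sharp}
As $\mu\to0$, the least degree of a polynomial CLBF for \eqref{eq:3d} on the unit ball is $\Theta(\mu^{-1/2}\log(1/\mu))$.
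\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $W$ be a polynomial CLBF, and apply Lemma~\ref{lem:loc} with $U=1-W$ and $Q=V$. We obtain
\begin{equation}\label{eq:P}
0\le P\le1\ \text{ and }\ \nabla P\cdot F_\mu\ge-\mu N\ \text{ on }\C,\qquad P=0\ \text{ on }\partial\C,
\end{equation}
and a point $\xi_0\in\C$ with $P(\xi_0)=1$ and $|V(\xi_0)-3/2|<1/8$. It suffices to prove $N\ge c\mu^{-1/2}\ell$, so assume $N\le\mu^{-1/2}\ell$.

Call a quantity \emph{negligible} if it is $O(\mu^{1/7})$. Both $N\mu^{2/3}\ell$ and $N^2\mu^2$ are negligible. We will move from $\xi_0$, with negligible loss in $P$, to all points of an elliptic arc that ends within $O(\mu)$ of $\partial\C$.

The moves change $V$ by $O(\mu\ell)$ in total, so $5/4\le V\le7/4$ throughout. In this part of $\C$,
\begin{equation}\label{eq:cap}
z^2=V-1+h\ge\tfrac14,\qquad x^2+y^2+2h=\rho:=2-V\in[\tfrac14,\tfrac34],\qquad1+x\ge\tfrac18 .
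\end{equation}
The system is symmetric under $y\mapsto-y$ and under $z\mapsto-z$. We may therefore assume $y\ge0$ and $z>0$ at $\xi_0$.

\emph{Step 1: reaching $H\le\mu^{2/3}$.} Suppose $H(\xi_0)>\mu^{2/3}$, since otherwise there is nothing to do. We follow the undamped field $F_0$, which preserves $V$ and the signs of $y$ and $h$. Put $q=h-y^2$, $S=\rho-x^2=y^2+2h$, and $r^2=x^2+q^2$. Then $y^2=(S-2q)/3$, $h=(S+q)/3$, and $-S\le q\le S/2$. It follows that
\[
\Delta:=\rho^3-27H^2=x^2(\rho^2+\rho S+S^2)+q^2(3S+2q).
\]
Hence $\Delta\le3r^2$ and $\Delta\ge x^2\rho^2+x^2q^2+q^2S=x^2\rho^2+q^2\rho\ge r^2/16$. Define
\[
\Phi=-\tfrac12\log(1-\Delta/\rho^3)+\tfrac1{16}xq=\tfrac12\log(\rho^3/27)-\log H+\tfrac1{16}xq .
\]
Since $2\rho^3<1$, we have $\Phi\ge r^2/32$. Also $\Phi\le Kr^2$ when $r\le c$. Let a prime denote the derivative along $F_0/(2z^2)$. Then
\[
x'=q+xh,\qquad q'=-x\big((1+x)h+2y^2\big),\qquad H'=-x^2H .
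\]
Thus $(xq)'\ge q^2-|xq|-2x^2\ge\frac12q^2-\frac52x^2$, and so
\begin{equation}\label{eq:escape}
\Phi'\ge r^2/32\ge c\min\{\Phi,1\}.
\end{equation}

If $r(\xi_0)<\mu^{2/3}$, first move within the level set of $V$ to the point with $x=\mu^{2/3}$, $q=0$, and $y,z>0$. Near $r=0$, the coordinates $y,z$ are uniformly Lipschitz functions of $(x,q)$, and $h\ge1/20$. By Lemma~\ref{lem:poly}(b), this move changes $P$ by $O(N\mu^{2/3})$.

Now $\Phi\ge\mu^{4/3}/32$. By \eqref{eq:escape}, the flow of $F_0$ reaches $H=\mu^{2/3}$ in time $O(\ell)$. Until then $h\ge H\ge\mu^{2/3}$, so \eqref{eq:P} and Lemma~\ref{lem:poly}(b) give
\[
\nabla P\cdot F_0=\nabla P\cdot F_\mu+\mu\,\nabla P\cdot\xi\ge-\mu N-\mu^{2/3}N .
\]
We arrive at a point $\xi_1$ with $y\ge0$, $H\le\mu^{2/3}$, and $1-P$ negligible.

\emph{Step 2: reaching the plane $y=0$ away from $\partial\C$.} Replace $\xi_1$ by $(1-\mu^2)\xi_1+\mu^2(0,1,0)\in\C$. This changes $P$ by at most $2N^2\mu^2$, and now $y\ge\mu^2$ and $H\le2\mu^{2/3}$. Follow $F_\mu$. As long as $h<1/100$, equations \eqref{eq:3d}, \eqref{eq:3did}, and \eqref{eq:cap} give
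\[
\dot y\ge cy\ \text{ if }x\ge\tfrac14,\qquad
\dot x\le-c\ \text{ if }|x|\le\tfrac14,\qquad
\dot h\ge ch+\mu\ \text{ if }x\le-\tfrac14 .
\]
The middle inequality uses $y^2=\rho-x^2-2h>1/8$. It shows that the three regions can only be visited in the order listed. The times spent in them are $O(\ell)$, $O(1)$, and $O(\ell)$. Hence $h\ge1/100$ at some time $O(\ell)$.

Since $\dot H\le2\mu$, at that time $y=H/h=O(\mu^{2/3})$. Move along a segment to set $y=0$, which only increases $h$. By \eqref{eq:P} and Lemma~\ref{lem:poly}(b), we obtain a point $\xi_2$ with $y=0$, $h\ge1/100$, and $1-P$ negligible.

\emph{Step 3: $P$ is almost constant on an arc.} The plane $y=0$ is invariant. On it, $(x,z)$ satisfies the equations of Lemma~\ref{lem:pass} with $k=2$, $a=1/4$, $\beta=z(1+x)\ge1/16$, and $\nu=\mu$. Follow $F_\mu$ from $\xi_2$ for the time $T$ of that lemma. By \eqref{eq:P}, $1-P$ is negligible along the whole trajectory.

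After the last time at which $h=1/100$, we have $x^2=\rho-2h\ge1/5$. Since $x(T)>0$, it follows that $x>0$ on this final stretch. Put
\[
\zeta(s,v)=\big(\sqrt{2-v-2s},\ 0,\ \sqrt{v-1+s}\big),
\]
which is the point with $h=s$, $V=v$, $y=0$, and $x,z>0$. Let $v=V(\xi_2)$. For every $s\in[K_0\mu,1/100]$, the trajectory contains a point $\zeta(s,v')$ with $|v'-v|=O(\mu\ell)$. The points $\zeta(s,v')$ and $\zeta(s,v)$ lie on the circle $\{y=0,\ |\xi|^2=1-s\}\subset\C$, at angular distance $O(\mu\ell)$. Bernstein's inequality on this circle shows that $1-P(\zeta(s,v))$ is negligible.

Let $\tau(\theta)$ be the restriction of $1-P$ to the ellipse $\{y=0,\ V=v\}$. We have shown that $0\le\tau\le K\mu^{1/7}$ on an interval of length between $c$ and $\pi/2$. At $\zeta(0,v)\in\partial\C$, which lies within angle $K\mu$ of this interval, $\tau=1$. Lemma~\ref{lem:poly}(d) gives $1\le K\mu^{1/7}e^{KN\sqrt\mu}$. Therefore $N\ge c\mu^{-1/2}\ell$ for small $\mu$.
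\end{proof}

\subsection{Certificates for part of the safe set}

One might expect the high degree to come from the requirement that $W=1$ exactly on $\partial\C$. The next result shows that, up to the logarithm, it persists without this requirement. With $V,h$ as in \eqref{eq:planarpair}, consider the cubic system
\begin{equation}\label{eq:2d}
\dot x=k(1-x^2-y^2)y-\mu x,\qquad\dot y=-(1-x^2-y^2)x-\mu y .
\end{equation}
Here $\dot V=-2\mu V$ everywhere and $\dot h=2\mu$ on the unit circle. The largest sublevel set of $V$ in the unit disc is $\E=\{V\le1\}$, which occupies a fraction $k^{-1/2}$ of the disc.

\begin{thm}\label{thm:area}
For every $k>1$ and $\eps\in(0,1)$, there are $c_0,\mu_0>0$ such that the following holds for $0<\mu\le\mu_0$. If a polynomial of degree at most $c_0\mu^{-1/2}$ certifies a subset $\Omega$ of the unit disc for \eqref{eq:2d}, then $\area(\Omega\setminus\E)\le\eps$.
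\end{thm}

Thus, for large $k$, polynomials below this degree certify an arbitrarily small fraction of the safe set. By Theorem~\ref{thm:upper}, a further factor $O(\log(1/\mu))$ in the degree suffices to certify all of it.

\begin{proof}
Let $W$ have degree $d\le c_0\mu^{-1/2}$ with $c_0\le1$, and put $U=1-W$. Then $U(0)=1$, $0<U\le1$ on $\Omega$, and $U=0$ on $\partial\Omega$. Suppose that $\area(\Omega\setminus\E)>\eps$. By the symmetry $\xi\mapsto-\xi$, we may assume that at least half of this area lies in $\{y>0\}$. For a small $a=a(k,\eps)$, the set
\[
G=\Omega\cap\Sigma_{2a}\cap\{h\ge a\}
\]
then has area at least $\eps/4$. Take $T$ from Lemma~\ref{lem:pass} with $A=1$, and put $\sigma=\mu T$ and $\lambda=e^{-\sigma}$. Note that $d\sigma\to0$ as $\mu\to0$. For small $\mu$, trajectories starting in $\Sigma_{2a}$ stay in $\Sigma_a$ up to time $T$.

Define the nonincreasing function
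\[
M(v)=\sup\{U(\xi):\xi\in\Omega,\ y>0,\ V(\xi)\ge v\}\in[0,1],\qquad\sup\emptyset=0 .
\]
For $1<v<k$, every point in this supremum flows to $\Omega\cap\Gamma_v$ without decreasing $U$. So $M(v)$ is also the supremum of $U$ on $\Omega\cap\Gamma_v$.

Let $b=\eps/(64\pi)$. We discard three sets of points $\xi$ from $G$.
\begin{enumerate}[(i)]
\item Points with $U(\xi)\le b^d$. Since $U(0)=1$, Lemma~\ref{lem:poly}(a) shows that they have measure at most $4b$ on each radius of the disc. Their area is at most $8\pi b=\eps/8$.
\item Points for which the segment $[\lambda\xi,\xi]$ is not contained in $\Omega$. Such a segment has length at most $\sigma$ and contains a zero of $U$. Each radius contains at most $d$ zeros, so the area is at most $2\pi d\sigma$.
\item Points whose level $v=V(\xi)$ satisfies $M(v)>b^d$ and $M(\lambda^2v)>2M(v)$. The function $\psi(t)=\log\max\{M(e^t),b^d\}$ is nonincreasing, with values in $[d\log b,0]$. Therefore
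\[
\int_\Real\big(\psi(t-2\sigma)-\psi(t)\big)\,dt\le2\sigma d\log(1/b).
\]
At the levels in question, the integrand exceeds $\log2$. So these points have area at most $Kd\sigma$.
\end{enumerate}
For small $\mu$, some $\xi\in G$ remains. With $v=V(\xi)$ and $v'=\lambda^2v$, we have
\[
[\lambda\xi,\xi]\subset\Omega,\qquad M(v)>0,\qquad M(v')\le2M(v).
\]

The path $t\mapsto\phi(t,e^{-\mu(T-t)}\xi)$, $0\le t\le T$, lies in $\Omega$ by invariance. It also lies on the single arc $\Gamma_{v'}$, because $\dot V=-2\mu V$. It starts at $\lambda\xi$, where $h\ge a$, and by Lemma~\ref{lem:pass} it ends within angle $K_0\mu$ of $e_{v'}$.

Let $I$ be the interval of angles between $e_{v'}$ and $\lambda\xi$, so that $c\le|I|<\pi$. Let $\tau$ be the restriction of $U$ to $\{V=v'\}$. Then $0<\tau\le M(v')$ on $I$, except possibly within $K_0\mu$ of the end at $e_{v'}$. Lemma~\ref{lem:poly}(c) gives
\[
\|\tau\|_I\le M(v')+K\mu d^2\|\tau\|_I .
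\]
If $c_0$ is small, it follows that $\|\tau\|_I\le2M(v')\le4M(v)$.

Finally, choose $\xi'\in\Omega\cap\Gamma_v$ with $U(\xi')>M(v)/2$. The point $\phi(T,\xi')$ lies in $\Omega\cap\Gamma_{v'}$, within angle $K_0\mu$ of $e_{v'}$, and $U>M(v)/2$ there. Since $e_{v'}\notin\Omega$, the function $\tau$ vanishes somewhere on the closed arc between these two points. By Lemma~\ref{lem:poly}(c) again,
\[
M(v)/2\le K\mu d^2\cdot4M(v)\le4Kc_0^2M(v).
\]
This is false for small $c_0$.
\end{proof}

An unconstrained input weakens the decrease condition to one on the set $\{\nabla W^{\top}g=0\}$, which depends on $W$. For exact certificates, the power of $\mu$ survives this change.

\begin{proposition}\label{prop:input}
Append $\dot z=z+u$ to \eqref{eq:2d} with $k=2$, and let $\C$ be the unit ball of $\Real^3$. For $\mu\le1/2$, the pair $V=x^2+2y^2+z^2$, $h=1-|\xi|^2$ has margin $\mu$ with a uniform Lipschitz bound. For small $\mu$, every polynomial CLBF has degree at least $c\mu^{-1/2}$.
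\end{proposition}

\begin{proof}
The feedback $u=-3z$ gives $\dot V\le-2\mu V$. On $\partial\C$, it gives $\dot h=2\mu+(4-2xy-2\mu)z^2\ge2\mu$.

Given a polynomial CLBF $W$, apply Lemma~\ref{lem:loc} with $U=1-W$ and $Q=x^2+2y^2$. Let $(x(t),y(t))$ solve \eqref{eq:2d}, starting from the projection of the maximizer of $P$ given by that lemma. By symmetry, assume $y(0)>0$. The function
\[
p(t)=\max\{P(x(t),y(t),z):(x(t),y(t),z)\in\C\}
\]
is continuous, with $p(0)=1$. When $p(t)>0$, a maximizing point lies in the interior of $\C$, and $\partial W/\partial z=0$ there because $Q$ does not depend on $z$. At this point, Definition~\ref{def:clbf} gives $\nabla U\cdot(\dot x,\dot y,0)>0$. By Lemma~\ref{lem:loc}(b), the lower right Dini derivative of $p$ is at least $-\mu N$.

Take $T$ from Lemma~\ref{lem:pass} with $a=1/4$. If $\mu NT>1/2$, the claimed bound holds. Otherwise $p(T)\ge1/2$. This value is attained at a point with $h\le1-x(T)^2-y(T)^2\le K_0\mu$, hence within distance $K_0\mu$ of $\partial\C$, where $P=0$. Lemma~\ref{lem:poly}(b) gives $1/2\le K_0\mu N^2$.
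\end{proof}

\subsection{Doubly exponential degree with small coefficients}

The small parameter need not appear in the coefficients. We generate it by repeated squaring, a standard device known from Khachiyan's example in semidefinite programming; see \cite{pataki}. Let $\xi=(x,y,w)\in\Real^2\times\Real^n$ with $n\ge2$, let $h=1-|\xi|^2$, and consider
\begin{equation}\label{eq:nd}
\dot\xi=h(\xi)\,(2y,-x,0)-\nu(w)\,\xi,\qquad
\nu(w)=(2w_1-1)^2+\sum_{i=1}^{n-1}(w_{i+1}-w_i^2)^2+w_n^2 .
\end{equation}
This field has degree five and integer coefficients of absolute value at most four. The squares in $\nu$ have no common zero, so $\nu>0$. With $V=x^2+2y^2+|w|^2$, we have $\dot V=-2\nu V$ everywhere and $\dot h=2\nu$ on the unit sphere. The quadratic pair therefore has a positive margin, and Theorem~\ref{thm:upper} gives both a polynomial CLBF and a rational one of degree four.

\begin{thm}\label{thm:double}
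There is an absolute constant $c>0$ such that, for all large $n$, every polynomial CLBF for \eqref{eq:nd} on the unit ball has degree at least $c\,2^{2^{n-1}-n}$.
\end{thm}

\begin{proof}
All constants in this proof are independent of $n$. Put $w_i^*=2^{-2^{i-1}}$ and $\mu=(w_n^*)^2=2^{-2^n}$. Then $5/16\le|w^*|^2\le1/3$. For $|s-1|\le\sqrt\mu$,
\[
\nu(sw^*)=(s-1)^2+s^2(1-s)^2\sum_{i=2}^n(w_i^*)^2+s^2\mu\in[\mu/4,4\mu].
\]
The surface $\{w=sw^*,\ s>0,\ x^2+2y^2=3|w|^2\}$ is invariant, and $\dot s=-\nu s$ on it. On this surface, the coordinates $\tilde x=\sqrt{4/3}\,x$ and $\tilde y=\sqrt{5/3}\,y$ satisfy
\[
h=1-\tilde x^2-\tilde y^2,\qquad\tilde x^2+\tfrac85\tilde y^2=v(s):=4s^2|w^*|^2 .
\]
They obey the equations of Lemma~\ref{lem:pass} with $k=8/5$ and $\beta=\sqrt5/2$. For large $n$ and $|s-1|\le\sqrt\mu$, we have $v(s)\in[6/5,7/5]$. So the lemma applies with $a=1/5$ and $A=4$. Moreover, all these arcs $\Gamma_{v(s)}$ contain a fixed interval $I$ of angles around $\pi/2$.

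Let $W$ be a polynomial CLBF of degree $d$, and put $U=1-W$. Let $M(s)>0$ be the maximum of $U$ on the arc $\Gamma_{v(s)}$ of the surface. For $s\in[1-\sqrt\mu+4\mu T,1]$, follow the flow for time $T$ from a maximizer. It ends at a level $s'\in[s-4\mu T,s]$, within angle $K_0\mu$ of $e_{v(s')}$, where $U=0$. Since $U\ge0$ on the arc, Lemma~\ref{lem:poly}(c) gives
\[
M(s)\le K\mu d^2M(s').
\]
If $K\mu d^2>1/2$, the theorem follows. Otherwise, start at $s=1$ and repeat this step $j=\lfloor1/(4\sqrt\mu\,T)\rfloor$ times. We obtain $\bar s\in[1-\sqrt\mu,1]$ with $M(\bar s)\ge2^jM(1)$.

On the other hand, $0\le U\le M(1)$ for $(s,\theta)\in[1,1+\sqrt\mu]\times I$, because these points flow to $\Gamma_{v(1)}$. On the surface, $U$ is a polynomial in $s$ and a trigonometric polynomial in $\theta$, of degree at most $d$ in each. Lemma~\ref{lem:poly}(a) in $s$ and Lemma~\ref{lem:poly}(d) in $\theta$ give $M(\bar s)\le K^dM(1)$. Hence $d\ge cj\ge c\mu^{-1/2}/\ell$. Since $\mu^{-1/2}=2^{2^{n-1}}$ and $\ell=2^n\log2$, this is the stated bound.
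\end{proof}

The converse theorem of \cite{source} also holds under the small control property, in which case the margin may be zero. The following example shows that its conclusion cannot then be improved to a polynomial of any degree, or even to a real-analytic function. It uses the classical averaging argument for ruling out analytic Lyapunov functions; cf.\ \cite[Proposition 5.2]{bacciotti}.

\begin{example}
In \eqref{eq:2d}, replace $\mu$ by $\nu(\xi)=e^{-1/|\xi|^2}$, with $\nu(0)=0$. The field is $C^\infty$, the pair \eqref{eq:planarpair} is strictly compatible, and the small control property holds trivially. We claim that a real-analytic $W$ can only certify sets $\Omega\subseteq\E$. In particular, there is no real-analytic CLBF.

Let $Z=(ky,-x)\cdot\nabla W$. On $\Omega$, we have $hZ\le\nu\,\xi\cdot\nabla W$, and the right side vanishes to infinite order at $0$. If $Z\not\equiv0$ on $\Omega$, the lowest nonzero homogeneous term of its Taylor series at $0$ is therefore nonpositive. That term is the derivative of a polynomial along the periodic flow of $(ky,-x)$, so it has mean zero on every orbit. It must then vanish, a contradiction. Thus $Z\equiv0$ on $\Omega$, and $W$ is constant along each arc of an ellipse $\{V=v\}$ inside $\Omega$. Such an arc cannot reach $\partial\Omega$, where $W=1$. So every such ellipse that meets $\Omega$ lies in $\Omega\subseteq\C$, which forces $v\le1$.
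\end{example}

\section{Conclusion}

We have measured what the equivalence between a compatible pair and a single Lyapunov function costs among polynomials. For a fixed nondegenerate polynomial pair and a fixed Lipschitz bound, degree $O(\mu^{-1/2}\log(1/\mu))$ suffices for exact certification, and a quadratic pair in dimension three attains this order. The cost can be doubly exponential in the dimension, and a cost of order $\mu^{-1/2}$ can remain when only a small fraction of the safe set is certified. Keeping the pair, or allowing one division, avoids it. We do not know whether the logarithm is needed for partial certification, for polynomial systems in the plane, or for the system with an input in Proposition~\ref{prop:input}.

\appendix

\section{Proof of Lemma \ref{lem:pass}}

\begin{proof}
On $\Sigma_a$ we have
\[
(k-1)y^2=V-1+h\ge a,\qquad(k-1)x^2=k-V-kh\ge a-kh,\qquad1-h\ge1/k .
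\]
Along the curve, $\dot h=-2(k-1)\beta xyh+2\nu(1-h)$. Put $x_0=\sqrt{a/(2(k-1))}$. If $|x|\le x_0$, then $kh\ge a/2$. For small $\mu$, it follows that
\[
\dot h\ge c(h+\mu)\ \text{ if }x\le-x_0,\qquad
\dot x\ge c\ \text{ if }|x|\le x_0,\qquad
\dot h\le-ch+2A\mu\ \text{ if }x\ge x_0 .
\]
By the middle inequality, the three regions can only be visited in the order listed. In the first, $h+\mu$ grows exponentially from a value of at least $\mu$, while $h\le1$. The curve therefore leaves it within time $K\ell$, and it crosses the second region within time $K$. After a further time $K\ell$, the last inequality gives $h\le K\mu$, and this bound persists.

On $\Gamma_v$ we have $\partial h/\partial\theta=2(k-1)xy/\sqrt k$, which is at least $c$ on the subarc where $x\ge x_0$. This subarc ends at $e_v$, where $h=0$. So the angular distance from the final point to $e_v$ is at most $K\mu$. None of these constants depends on $T$, and any sufficiently large $K_0$ works.
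\end{proof}

\section{Proof of Lemma \ref{lem:loc}}

\begin{proof}
The function $\omega(v)=v^3(2-v)$ is nonnegative on $[0,2]$ and has its unique maximum there at $3/2$. Let $\omega_1$ be its maximum over $\{v\in[0,2]:|v-3/2|\ge1/8\}$. Choose $\omega_2>\omega_1$ and a nondegenerate closed interval $E\subset[0,1]$ such that $\omega(2r^2)\ge\omega_2$ for $r\in E$. Fix $J$ with $(|E|/4)\,\omega_2^J>\omega_1^J$.

The maximum of $U$ on the ball may exceed $U(0)$, so we compare with that maximum directly. Let $e$ be a unit eigenvector of $Q$ with eigenvalue $2$. Since $|\nabla Q|\le4$ on the unit ball, we may take $\omega_2<\omega(3/2)$ and find an absolute $r_0>0$ such that the closed ball $B$ of radius $r_0$ centered at $(\sqrt3/2)e$ lies in the unit ball and $\omega(Q)\ge\omega_2$ on $B$. Increase $J$ so that also $(r_0/8)\,\omega_2^J>\omega_1^J$.

Let $\bar U\ge1$ be the maximum of $U$ on the unit ball. Take a chord of the unit ball through the center of $B$ and a maximizer of $U$. It has length at most $2$ and meets $B$ in a segment of length at least $r_0$. Lemma~\ref{lem:poly}(a) on this chord gives $\max_BU\ge(r_0/8)^d\,\bar U$. Therefore
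\[
\max_B\ U\,\omega(Q)^{Jd}\ge\bar U\big((r_0/8)\,\omega_2^J\big)^d>\bar U\,\omega_1^{Jd}.
\]
The right side bounds $U\,\omega(Q)^{Jd}$ wherever $|Q-3/2|\ge1/8$. This proves (a).

For (b), note that $v\,\omega'(v)=6v^3-4v^4\le3\,\omega(v)$. Hence $\nabla(\omega(Q))\cdot b\ge-6\mu\,\omega(Q)$. Since $U\ge0$ and $\nabla U\cdot b\ge0$, the product rule gives $\nabla P\cdot b\ge-6Jd\mu P\ge-\mu N$.
\end{proof}

\end{document}
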